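# On the divergence of the gradient descent method caused by stochastic rounding in a descent direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Massei, Hochstenbach, and Koren proposed to accelerate low-precision gradient descent by giving every rounding error a bias $\varepsilon$ in a descent direction. Their convergence bounds depend on the largest distance between the iterates and the minimizer. We show that this distance can grow exponentially, with probability one, on a strongly convex quadratic in two variables, with exact gradients and arbitrarily small stepsizes. We determine when such growth is possible. For small unit roundoff $u$, an $L$-Lipschitz gradient, and stepsize $\tau/L$, the critical condition number is of order $(\varepsilon+\tau)/(u(\varepsilon+\tau u))$. The bias thus lowers the stability limit from $u^{-2}$ to as little as $u^{-1}$. It can also make a three-class logistic regression diverge, at a rate independent of the stepsize. Finally, we prove that applying the bias only when it points toward zero gives stability for every condition number.

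## 1 Introduction

In low-precision arithmetic, round to nearest (RN) discards small updates, and the gradient descent method (GD) stagnates. Unbiased stochastic rounding (SR) retains these updates on average [3, 4]. Xia et al. [1] go one step further with signed-$\mathrm{SR}_\varepsilon$, which raises by $\varepsilon$ the probability of rounding each coordinate downhill. They prove that the bias strengthens the first-order descent term for $\varepsilon\le\frac12$, and they observe substantial speedups. They also observe that the error can rise again when $\varepsilon$ is large, and they choose $\varepsilon$ by experiment.

The theory in [1] does not say whether the iterates stay bounded. Its rates (Theorems 5 and 6 and Corollary 7) contain $\chi=\max_{j\le k}\|x^{(j)}-x^*\|$. Its monotonicity results for the stagnation regime (Propositions 9 and 11) require the gradient norm to be at least about $(u/t)\|x\|$, where $t$ is the stepsize. The fixed-point sequel [2] assumes bounded iterates and no overflow.

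Further upper bounds for SR appear in [5, 6]. The closest lower bounds known to us are those of Kim and Park [7], who obtain exponential hitting times and a persistent error for SR on quadratics. Their grid is uniform and bounded, so divergence does not arise. Sign descent is known to stall or cycle on some convex problems [8, 9]. Training failures have also been linked to biased implementations of SR [10] and to finite-precision effects in the softmax layer [11, 12]. To our knowledge, neither the divergence of descent-biased rounding nor its threshold has been established before.

Write $\tau=tL\le1$. The contributions of this work are the following.

1. We show that the critical condition number of GD with signed-$\mathrm{SR}_\varepsilon$ is, up to absolute constants,
$$K:=\frac{\varepsilon+\tau}{u\,(\varepsilon+\tau u)}.\tag{1}$$
Below it, the iterates are bounded in mean square in every dimension. Above it, they can diverge exponentially, almost surely, in dimension two or four.
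2. We give one multinomial logistic regression (MLR) problem on which signed-$\mathrm{SR}_\varepsilon$ can diverge for every $u\le\frac18$, every stepsize, and every $\varepsilon\in(0,\frac12]$.
3. We give a one-sided variant of the bias that has no critical condition number and admits a convergence bound without $\chi$.

*Table 1. Summary of the stability results.*

| Rounding of the subtraction | Critical condition number | Reference |
|---|---|---|
| RN | $\infty$, but may stagnate | Section 3 |
| SR, or signed-$\mathrm{SR}_\varepsilon$ with $\varepsilon\le\tau u$ | $\Theta(u^{-2})$ | Theorem 7 |
| signed-$\mathrm{SR}_\varepsilon$ with $\tau u\le\varepsilon\le\tau$ | $\Theta(\tau/(\varepsilon u))$ | Theorem 7 |
| signed-$\mathrm{SR}_\varepsilon$ with $\varepsilon\ge\tau$ | $\Theta(u^{-1})$ | Theorem 7 |
| inward-$\mathrm{SR}_\varepsilon$ with $\tau\le\frac1{10}$, $\varepsilon\ge10\tau u$ | $\infty$ | Theorem 9 |

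Section 2 fixes the number system and the rounding schemes, and Section 3 describes one rounded step. Section 4 establishes the threshold (1). Section 5 treats MLR, Section 6 analyzes the one-sided bias, and Section 7 concludes.

## 2 Number representation and rounding schemes

### 2.1 Floating-point representation

Let $s\ge3$ be the significand precision and $u=2^{-s}$. The binary8 format of [1] has $s=3$. We leave the exponent unbounded:
$$\mathbb F=\{0\}\cup\{\pm m2^e:\ m,e\in\mathbb Z,\ 2^{s-1}\le m<2^s\}.$$
A format with bounded exponent produces the same trajectory until a number leaves its normalized range.

For $z\in\mathbb R$, let $\lfloor z\rfloor$ and $\lceil z\rceil$ be the nearest elements of $\mathbb F$ below and above $z$. Then $\lceil z\rceil-\lfloor z\rfloor\le2u|z|$. Each of the two gaps adjacent to a nonzero $x\in\mathbb F$ has length between $u|x|$ and $2u|x|$.

We number the positive elements of $\mathbb F$ in increasing order by consecutive integers $I(x)$, with $I(1)=0$. Then
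$$I(2x)=I(x)+\tfrac1{2u},\qquad |2u\,I(x)-\log_2x|\le1.\tag{2}$$

### 2.2 Stochastic rounding

Throughout, $0\le\varepsilon\le\frac12$.

**Definition 1** ([1, Def. 3]). Let $z,v\in\mathbb R$. If $z\in\mathbb F$, then $\mathrm{fl}(z;v)=z$. Otherwise, $\mathrm{fl}(z;v)$ equals $\lfloor z\rfloor$ with probability
$$\frac{\lceil z\rceil-z}{\lceil z\rceil-\lfloor z\rfloor}+\varepsilon\,\mathrm{sign}(v),$$
clipped to $[0,1]$, and equals $\lceil z\rceil$ with the remaining probability.

Taking $\varepsilon=0$ or $v=0$ gives SR.

## 3 Gradient descent in floating-point arithmetic

We write $x=x^{(k)}\in\mathbb F^n$ for the current iterate, $x^+$ for the next one, and
$$g=\nabla f(x),\qquad z=x-tg.$$
The gradient and its product with $t$ are exact unless stated otherwise. In one-step estimates, expectations are conditional on $x$.

**Definition 2.** The update is $x_i^+=\mathrm{fl}(z_i;v_i)$, with independent randomness for all coordinates and steps.

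- For *signed-$\mathrm{SR}_\varepsilon$*, as in [1], $v_i=g_i$.
- For *inward-$\mathrm{SR}_\varepsilon$*, $v_i=g_i$ if $z_ig_i>0$, and $v_i=0$ otherwise.

The second scheme uses the bias only when rounding downhill means rounding toward zero.

For comparison, RN never increases $f$ when $t\le1/L$. Indeed, $\mathrm{RN}(z)$ minimizes the upper bound $f(x)+g^T(y-x)+\|y-x\|^2/(2t)$ on $f(y)$ over $y\in\mathbb F^n$, and $y=x$ is a candidate.

**Lemma 1.** *Let $d_i=x_i-x_i^+$, $m_i=\mathrm E|d_i|$, and $H_i=\lceil z_i\rceil-\lfloor z_i\rfloor$.*

*(i) For both schemes, $d_ig_i\ge0$ and $\mathrm{Var}(d_i)\le m_iH_i$. Moreover, $m_i=t|g_i|+b_i$ with $0\le b_i\le\varepsilon H_i$.*

*(ii) Let $x_i\ne0$ and $v_i=g_i\ne0$, and let $h$ be the gap from $x_i$ to its neighbor in the direction $-g_i$. If $t|g_i|\le h/2$, then $x_i$ moves to that neighbor with probability $\varepsilon+t|g_i|/h$, and otherwise stays in place.*

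*(iii) For both schemes, $x_ig_i>0$ implies $m_i\ge\varepsilon u|x_i|$.*

*Proof.* If $g_i=0$, the coordinate does not move. By symmetry, assume $g_i>0$, so that $\lceil z_i\rceil\le x_i$. Part (i) is immediate if $H_i=0$. Otherwise, $d_i$ takes two nonnegative values that differ by $H_i$. The larger has a probability $p$ that exceeds its probability under SR by an amount in $[0,\varepsilon]$. This gives the formula for $m_i$, and $\mathrm{Var}(d_i)\le pH_i^2\le m_iH_i$.

In (ii), $\lceil z_i\rceil=x_i$ and $\lfloor z_i\rfloor=x_i-h$, and no clipping occurs.

In (iii), if $tg_i>h/2$, then $m_i>h/2\ge\varepsilon h$. Otherwise $z_ig_i>0$, and (ii) gives $m_i\ge\varepsilon h$. Finally, $h\ge u|x_i|$. ∎

Our divergence proofs use the following standard drift argument; cf. [16].

**Lemma 2.** *Let $(\Phi_k)$ be an adapted process with bounded increments, and let $T$ be a stopping time. Suppose that the conditional expectation of $\Phi_{k+1}-\Phi_k$ is at least $\gamma$ whenever $k<T$. Then $\liminf\Phi_k/k\ge\gamma$ almost surely on $\{T=\infty\}$.*

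*Proof.* By Azuma's inequality and the Borel–Cantelli lemma, the martingale part of $\Phi_k$ is $o(k)$ almost surely. ∎

## 4 Stability analysis of GD for convex problems

**Assumption 1.** The function $f$ is $\mu$-strongly convex for some $\mu\ge0$, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at $x^*$. The stepsize satisfies $0<\tau=tL\le1$.

For $\mu>0$ we put $\kappa=L/\mu$. With $e=x-x^*$, we use the standard inequalities [17, Sec. 2.1]
$$g^Te\ge\max\{\|g\|^2/L,\ \mu\|e\|^2,\ f(x)-f^*\},\tag{3}$$
$$\|g\|^2\ge2\mu\,(f(x)-f^*),\qquad f(x)-f^*\ge\tfrac\mu2\|e\|^2.\tag{4}$$

### 4.1 Stability below the threshold

The first condition does not involve the stepsize.

**Proposition 3.** *Under Assumption 1, let $\kappa\le1/(200u)$ and $\rho=(t\mu+\varepsilon u)/16$. For both schemes,*
$$\mathrm E[f(x^{(k)})-f^*]\le(1-\rho)^k\,(f(x^{(0)})-f^*)+3\,(f(0)-f^*).$$

*Proof.* Smoothness and Lemma 1(i) give
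$$\mathrm Ef(x^+)-f(x)\le\sum_iT_i,\qquad T_i=-m_i|g_i|+\tfrac L2\,m_i(m_i+H_i).$$
From $H_i\le2u(|x_i|+t|g_i|)$ and Lemma 1, we obtain
$$m_i+H_i\le\tfrac{11}8t|g_i|+3u|x_i|,\qquad m_i\le2(t|g_i|+\varepsilon u|x_i|),$$
$$m_i|g_i|\ge\tfrac12\big(tg_i^2+\varepsilon u\,(x_ig_i)_+\big).$$
Hence
$$\begin{aligned}T_i&\le-\tfrac5{16}m_i|g_i|+\tfrac32Lu|x_i|\,m_i\\&\le-\tfrac5{32}\big(tg_i^2+\varepsilon u\,(x_ig_i)_+\big)+3tLu|x_ig_i|+3\varepsilon Lu^2x_i^2.\end{aligned}$$
We use $3tLu|x_ig_i|\le\frac3{32}tg_i^2+24\tau Lu^2x_i^2$ and sum over $i$:
$$\mathrm Ef(x^+)-f(x)\le-\tfrac t{16}\|g\|^2-\tfrac{\varepsilon u}8\,x^Tg+(24\tau+3\varepsilon)Lu^2\|x\|^2.$$

Let $D=f(x)-f^*$ and $D_0=f(0)-f^*$. Convexity gives $x^Tg\ge D-D_0$, and (4) gives $\|x\|^2\le4(D+D_0)/\mu$. Since $\kappa u\le1/200$, we have $(96\tau+12\varepsilon)\kappa u^2\le\rho$. Therefore
$$\mathrm E[f(x^+)-f^*]\le D-2\rho D+2\rho D_0+\rho(D+D_0)=(1-\rho)D+3\rho D_0.$$
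Iterating proves the claim. ∎

For $x^*=0$ and $\varepsilon>0$, this is linear convergence at a rate that stays positive as $t\to0$, which is the kind of speedup reported in [1]. The second condition exploits a small bias.

**Proposition 4.** *Under Assumption 1, let $\lambda=10u(\varepsilon+\tau u)$. For both schemes,*
$$\mathrm E\|x^+-x^*\|^2\le(1-\tfrac12t\mu+\lambda)\|e\|^2+\lambda\|x^*\|^2.\tag{5}$$
*In particular, $\sup_k\mathrm E\|x^{(k)}\|^2<\infty$ if $\kappa\le\tau/(40u(\varepsilon+\tau u))$.*

*Proof.* By (3), $\|z-x^*\|^2\le\|e\|^2-t\,g^Te$. In particular, $\|z\|\le\|e\|+\|x^*\|$. Lemma 1(i) gives
$$\|\mathrm Ex^+-z\|\le2\varepsilon u\|z\|,\qquad\sum_i\mathrm{Var}(x_i^+)\le2ut\|g\|\|z\|+4\varepsilon u^2\|z\|^2.\tag{6}$$
By (3) again, $2ut\|g\|\|z\|\le\frac t2g^Te+2\tau u^2\|z\|^2$. Adding the squared mean and the variances, we find
$$\mathrm E\|x^+-x^*\|^2\le\|e\|^2-\tfrac t2g^Te+(4\varepsilon u+6\varepsilon u^2+2\tau u^2)(\|e\|+\|x^*\|)^2,$$
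which implies (5). The condition on $\kappa$ says that $\lambda\le t\mu/4$. ∎

For every $\mu\ge0$, inequality (5), Markov's inequality, and the Borel–Cantelli lemma also bound the speed of divergence:
$$\limsup_k\tfrac1k\ln\|x^{(k)}\|\le5u(\varepsilon+\tau u)\quad\text{almost surely}.\tag{7}$$

### 4.2 Employment of signed-$\mathrm{SR}_\varepsilon$: a divergent quadratic

Consider the least-squares problem
$$f(x)=\tfrac12(x_1-2x_2)^2+\tfrac\eta2(x_1-4x_2)^2,\tag{8}$$
whose minimizer is $0$. Its Hessian has trace $5+17\eta$ and determinant $4\eta$. For $0<\eta\le\frac1{17}$, the eigenvalues therefore lie in $[2\eta/3,\,6]$.

**Theorem 5.** *Let $0<\varepsilon\le\frac12$, $0<t\le\frac1{32}$, and*
$$0<\eta\le\frac{\varepsilon u}{60\,(2\varepsilon+5t)}.$$
*Apply GD with signed-$\mathrm{SR}_\varepsilon$ to (8), starting from $(2X,X)$ for any positive $X\in\mathbb F$. Then, almost surely,*
$$\liminf_k\frac1k\log_2\|x^{(k)}\|\ge\frac{\varepsilon tu}{5\,(2\varepsilon+5t)}.$$

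*Proof.* Put $y=x_1$, $w=2x_2$, and $q=2w-y$. Doubling preserves $\mathbb F$ and commutes with rounding. The unrounded increments of $y$ and $w$ are, respectively,
$$-t\,(y-w-\eta q)\qquad\text{and}\qquad4t\,(y-w-2\eta q).\tag{9}$$
Define
$$p=\varepsilon+t,\qquad p'=\varepsilon+4t,\qquad\gamma=\frac{\varepsilon t}{p+p'},\qquad\sigma=\frac{12t\eta}u.$$
The hypothesis gives $\eta\le u/120$ and $\sigma\le\gamma/5\le t/10$.

*Transition probabilities.* Suppose that $y,w>0$ and $r:=I(y)-I(w)\in\{-1,0,1,2\}$, as is the case initially. Consecutive positive elements of $\mathbb F$ have ratio at most $5/4$, so $0<q\le\frac32\min(y,w)$. Every gap adjacent to $y$ or $w$ has length at least $u\min(y,w)$.

It follows that $2\eta q\le|y-w|/40$ when $r\ne0$. It also follows that the $\eta$-terms in (9), divided by the relevant gap, are at most $\sigma$. Lemma 1(ii) gives the following moves, where the $\eta$-terms are omitted from the probabilities.

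| $r$ | Move of $y$ | Probability | Move of $w$ | Probability |
|---|---|---|---|---|
| $-1$ | up | $p$ | down | $p'$ |
| $0$ | up | $\varepsilon$ | down | $\varepsilon$ |
| $1$ | down | $p$ | up | $p'$ |
| $2$ | down | at most $\varepsilon+2t$ | up | in $[\varepsilon+8t,\ \varepsilon+12t]$ |

For $r=\pm1$, both coordinates cross the same gap, of length $|y-w|$. For $r=0$, the $\eta$-terms determine the directions. For $r=2$, we have $y-w=h+h'$, where $w$ crosses $h$ and $y$ crosses $h'\in\{h,2h\}$. Lemma 1(ii) applies in all cases because $12t+\sigma<\frac12$. The table shows that $y$ and $w$ stay positive and that $r$ stays in $\{-1,0,1,2\}$.

*Drift of a weighted index.* Let
$$S=\frac{p'I(y)+p\,I(w)}{p+p'}.$$
With the tabulated probabilities, the expected increment of $S$ is $0$ for odd $r$. It is at least $3\gamma$ for even $r$, because
$$p'\varepsilon-p\varepsilon=3\varepsilon t,\qquad p(\varepsilon+8t)-p'(\varepsilon+2t)=3\varepsilon t.$$
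The $\eta$-terms raise the drift of $I(y)$ and lower that of $I(w)$ by at most $\sigma$. Thus they lower the drift of $S$ by at most $\sigma/2$.

*Correction for the odd states.* The parity of $r$ changes when exactly one coordinate moves. For even $r$, this has probability at most $2\varepsilon+14t+2\sigma\le3(p+p')$. For odd $r$, both move probabilities are below $\frac23$. The parity therefore changes with probability at least $\frac13(p+p'-2\sigma)\ge\frac14(p+p')$.

Now set
$$\Phi=S+\frac{4\gamma}{5(p+p')}\,\mathbf 1_{\{r\text{ even}\}}.$$
Its drift is at least $3\gamma-\frac{12}5\gamma-\frac\sigma2$ for even $r$, and at least $\frac15\gamma-\frac\sigma2$ for odd $r$. Both are at least $\gamma/10$. The increments of $\Phi$ and the difference $\Phi-I(y)$ are bounded, so Lemma 2 and (2) finish the proof. ∎

Every move in this example opposes the corresponding partial derivative, and the starting point may be arbitrarily close to the minimizer. The trajectory stays in the stagnation regime, Scenario 2 of [1]. There is no conflict with [1, Prop. 11], whose gradient hypothesis fails here because $t|g_i|<u|x_i|$. The example shows that the region excluded by that hypothesis can carry the iterates to infinity.

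The single choice $\eta=u/256$ works for all $\varepsilon\in[0.1,0.5]$ and all $t\le\frac1{32}$. This includes binary8 with $\varepsilon=0.1$, a value recommended in [1].

*Remark.* The conclusion also holds when all operations are done in the working precision. Let $t$ and $\eta$ be powers of two, and compute
$$\widehat q=\mathrm{SR}(2w-y),\qquad\widehat g_1=\mathrm{SR}((y-w)-\eta\widehat q),\qquad\widehat g_2=-2\,\mathrm{SR}((y-w)-2\eta\widehat q).$$
The difference $y-w$ is exact by Sterbenz's lemma [18, Thm. 2.5]. For $r=0$, the whole evaluation is exact. For $r\ne0$, the bounds $|\widehat q-q|\le q/4$ and $2\eta q\le|y-w|/40$ give $0<\widehat g_i/g_i\le1.26$.

Thus Lemma 1(ii) still applies given $\widehat g$, and the conditional move probabilities in odd states remain below $\frac23$. Since $\mathrm E\widehat g=g$, the unconditional move probabilities are unchanged. All estimates in the proof therefore remain valid.

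### 4.3 Employment of SR or a very small bias

The drift in Theorem 5 vanishes at $\varepsilon=0$. To cover the remaining parameters, we use a narrow cone that contains no nonzero floating-point vector. Rounding then never stops, and its sideways fluctuations increase the norm.

Destabilization by multiplicative noise is classical [15], and so is the use of separately convex functions for martingales [14]. What has to be shown here is that rounding sustains such noise by itself.

Let
$$a_0=\tfrac12(1,1,1,1),\qquad\nu_0=\tfrac12(1,1,-1,-1),\qquad\delta=u/16,$$
and define the orthonormal vectors
$$a=\frac{a_0+\delta\nu_0}{\sqrt{1+\delta^2}},\qquad\nu=\frac{\nu_0-\delta a_0}{\sqrt{1+\delta^2}}.$$
For an angle $\theta>0$, set
$$\mathcal C=\{x\in\mathbb R^4:\ \nu^Tx=0,\ a^Tx\ge\|x\|\cos\theta\},\qquad f(x)=\tfrac12\mathrm{dist}(x,\mathcal C)^2+\tfrac\mu2\|x\|^2.\tag{10}$$
This function is $\mu$-strongly convex, has a $(1+\mu)$-Lipschitz gradient, and is minimized at $0$.

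**Theorem 6.** *There are absolute constants $\theta,t_0,c_0,u_0\in(0,\frac1{16}]$ with the following property. Let $u\le u_0$, $0<t\le t_0$, $0\le\varepsilon\le c_0tu$, and $\mu=c_0u^2$. From every nonzero $x^{(0)}\in\mathbb F^4$ with nonnegative entries, GD with signed-$\mathrm{SR}_\varepsilon$ on (10) satisfies*
$$\liminf_k\tfrac1k\ln\|x^{(k)}\|\ge10^{-4}\,tu^2\quad\text{almost surely}.$$

*Proof.* We will take $\theta\le\frac1{20}$, so that $\mathcal C$ lies in the nonnegative orthant. Let $\Pi$ be the projection onto $\mathcal C$ and put $G=x-\Pi x$. Then $g=G+\mu x$ and
$$z=(1-t-t\mu)x+t\,\Pi x=(1-t\mu)\Pi x+(1-t-t\mu)G.\tag{11}$$
Hence the iterates stay nonnegative and nonzero. Moreover, $\|z\|\le\|x\|$ and $\mathrm{dist}(z,\mathcal C)\le\|G\|$.

*Step 1: a potential function.* Define
$$\beta=\nu^Tx,\qquad Q=\|x\|^2-\tfrac32\beta^2,\qquad c(x)=a^Tx/\|x\|.$$
On the orthant, $|\beta|\le(2^{-1/2}+\delta)\|x\|$. Thus $\frac15\|x\|^2\le Q\le\|x\|^2$ there, and also $c>0$.

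At $\delta=0$ and $x=a_0$, each diagonal entry of the Hessian of $\ln Q+c/6$ equals $\frac54-1-\frac18=\frac18$. By continuity and homogeneity, we may fix $\theta\le\frac1{20}$ so that, for all small $u$, these entries are positive within angle $2\theta$ of $a$.

Let $\theta'=(\sin\theta)/100$. Since $11\theta'/\sin\theta<\frac16$, there is a smooth function $\psi$ with
$$\psi'(\cos\vartheta)=\tfrac16\quad(0\le\vartheta\le\theta+\theta'),\qquad\psi'(\cos\vartheta)\ge\frac{11(\vartheta-\theta)_+}{\sin\theta}\quad(0\le\vartheta\le\pi).$$
Put $\Phi=\ln Q+\psi(c)$. This function is convex in each coordinate separately within angle $\theta+\theta'$ of $a$. On the orthant, $\Phi-\ln\|x\|^2$ is bounded and scale invariant.

The gradient and Hessian of $\Phi$ have norm at most an absolute constant $C_0$ on $\{x\ge0:\frac12\le\|x\|\le2\}$. From now on we rescale the current iterate, together with the grid, so that $\|x\|=1$.

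*Step 2: the exact step increases $\Phi$.* Write $G=\beta\nu+G'$ with $G'\perp\nu$. Projection onto a convex cone gives $x^TG=\|G\|^2$, and $y^TG\le0$ for all $y\in\mathcal C$. The cone contains the ball in $\nu^\perp$ of radius $\sin\theta$ about $a$. Hence $-a^TG\ge\|G'\|\sin\theta$.

Let $\vartheta$ be the angle between $x$ and $a$. The vector $x-\beta\nu$ has norm at most $1$ and makes an angle at most $\vartheta$ with $a$. Its distance to $\mathcal C$ is $\|G'\|$, so $\|G'\|\le(\vartheta-\theta)_+$. Consequently,
$$\begin{aligned}-\nabla\Phi^TG&=\frac{\beta^2-2\|G'\|^2}Q+\psi'(c)\big(-a^TG+c\|G\|^2\big)\\&\ge\beta^2-10\|G'\|^2+11\|G'\|^2=\|G\|^2.\end{aligned}$$
Also, $\nabla\Phi^Tx=2$. With $t_0=\min\{\frac1{16},\frac1{4C_0}\}$, Taylor's theorem gives
$$\Phi(z)\ge\Phi(x)+\tfrac t2\|G\|^2-3t\mu.\tag{12}$$

*Step 3: rounding does not cancel the gain.* Both $x^+$ and $\bar x=\mathrm Ex^+$ lie in the box $B=\prod_i[\lfloor z_i\rfloor,\lceil z_i\rceil]$. This box has diameter at most $2u$ and lies within distance $\frac14$ of $x$. By (6),
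$$\Phi(\bar x)\ge\Phi(z)-2C_0\varepsilon u.$$

Suppose first that $\|G\|\le\theta'/4$. For $u\le\theta'/8$, every point of $B$ is within distance $\theta'/2$ of $\mathcal C$ and has norm at least $\frac34$. It is therefore within angle $\theta+\theta'$ of $a$. By independence, Jensen's inequality can be applied one coordinate at a time, which gives $\mathrm E\Phi(x^+)\ge\Phi(\bar x)$.

If instead $\|G\|>\theta'/4$, Taylor's theorem at $\bar x$ and (6) give
$$\mathrm E\Phi(x^+)\ge\Phi(\bar x)-C_0(4tu+\varepsilon u).$$
For small $u$, we have $4C_0tu\le t\|G\|^2/4$. In both cases, (12) yields
$$\mathrm E\Phi(x^+)-\Phi(x)\ge\tfrac t4\|G\|^2-3t\mu-3C_0\varepsilon u.\tag{13}$$

*Step 4: the grid avoids the cone.* We claim that $\|G\|\ge u/33$. For small $u$, only the case $\|G\|\le\theta'/4$ needs proof. Then $x$ is within angle $2\theta$ of $a$, so all $x_i\ge\frac14$.

All four entries are integer multiples of the gap above the smallest entry, and this gap is at least $u/4$. Thus $\nu_0^Tx$ is either zero or at least $u/8$ in modulus. Since $\delta a_0^Tx\in[u/32,\,u/16]$, we obtain
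$$\|G\|\ge|\beta|\ge\frac u{32\sqrt{1+\delta^2}}\ge\frac u{33}.$$

For sufficiently small $c_0$, the right-hand side of (13) is therefore at least $tu^2/5000$. The increments of $\Phi$ are bounded, and Lemma 2 concludes the proof. ∎

### 4.4 The critical condition number

**Theorem 7.** *There are absolute constants $C,u_0>0$ such that the following holds for GD with signed-$\mathrm{SR}_\varepsilon$. Let $\varepsilon\in[0,\frac12]$ and $\tau\in(0,1]$, and let $K$ be given by (1).*

*(i) If Assumption 1 holds with $\kappa\le K/240$, then $\sup_k\mathrm E\|x^{(k)}\|^2<\infty$, in every dimension and from every starting point.*

*(ii) If $u\le u_0$ or $\varepsilon\ge\tau u$, then there is a function of at most four variables that satisfies Assumption 1 with $\kappa\le CK$ and on which the iterates diverge exponentially almost surely. The starting point can be arbitrarily close to the minimizer. For $\varepsilon\ge\tau u$, the function can be a quadratic in two variables.*

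*Proof.* **Part (i).** We have
$$K\le\frac1u+\frac\tau{u(\varepsilon+\tau u)}.$$
Hence $\kappa\le K/240$ implies the hypothesis of Proposition 3 or that of Proposition 4.

**Part (ii).** Put $c_1=c_0t_0<1$. If $\varepsilon\ge c_1\tau u$, use Theorem 5 with $L=32$, $t=\tau/32$, and the largest permitted $\eta$. Then
$$\kappa\le\frac{48}\eta\le5760\,\frac{\varepsilon+\tau}{\varepsilon u}\le5760\,(1+c_1^{-1})\,K.$$
If $\varepsilon<c_1\tau u$, use Theorem 6 with $L=1/t_0$ and $t=\tau t_0$. Then $\kappa=1/(c_1u^2)$, while $K\ge1/(2u^2)$. ∎

In these examples, $L$ is an upper bound for the Lipschitz constant. Adding a decoupled term $\frac L2x_{n+1}^2$ makes it the exact constant.

Theorem 7 gives a worst-case answer to the question of how $\varepsilon$ should depend on the precision. For $u^{-1}\ll\kappa\ll u^{-2}$, the largest safe bias is of order $t\mu/u$. Moreover, $K$ increases with $\tau$ when $\varepsilon>0$, so reducing the stepsize lowers the stability limit. For a fixed $\varepsilon>0$, guaranteed stability requires $\log_2\kappa+O(1)$ significand bits, whereas SR requires $\frac12\log_2\kappa+O(1)$.

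## 5 Multinomial logistic regression

The quadratic (8) is tuned to the precision. We now show that a single problem suffices for all precisions. Consider MLR with three classes, intercepts only, and five observations with class counts $3,1,1$. Its mean loss is
$$f(x)=\ln(e^{x_1}+e^{x_2}+e^{x_3})-\tfrac15(3x_1+x_2+x_3).\tag{14}$$
This function is convex and has a $1$-Lipschitz gradient. Its minimizers form the line $(\ln3,0,0)+\mathbb R\,(1,1,1)$, so each point $(X,X,X)$ is within distance $1$ of a minimizer.

**Theorem 8.** *Let $0<\varepsilon\le\frac12$ and $t>0$, and let $X_0\in\mathbb F$ satisfy $X_0\ge(3+600t/\varepsilon)/u$. Apply GD with signed-$\mathrm{SR}_\varepsilon$ to (14), starting from $2^jX_0\,(1,1,1)$ for an integer $j\ge1$. With probability at least $1-e^{-j/(1200u)}$,*
$$\liminf_k\tfrac1k\log_2\|x^{(k)}\|\ge\frac{\varepsilon u}{32}\qquad\text{and}\qquad\limsup_kf(x^{(k)})=\infty.$$

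*Proof.* Suppose that all entries of $x$ are at least $X_0$. Distinct entries then differ by at least $3$. The gradient is the softmax of $x$ minus $(\frac35,\frac15,\frac15)$.

A nonmaximal entry has softmax weight below $e^{-3}<\frac15$, and a maximal entry has weight at least $\frac13$. A unique maximum has weight above $0.9$, and a tied maximum has weight at most $\frac12$. The directions are therefore as follows:

- $x_1$ moves down if it is the unique maximum, and up otherwise;
- each of $x_2,x_3$ moves down if it is maximal, and up otherwise.

Since $|g_i|\le1$, Lemma 1(ii) shows that each move has a probability in $[\varepsilon,\ \varepsilon+\varepsilon/600]$.

Define
$$A=I(x_1),\qquad M=\max\{I(x_2),I(x_3)\},\qquad D=|I(x_2)-I(x_3)|,\qquad R=A-M.$$
First suppose that all move probabilities equal $\varepsilon$, and put $\omega=\varepsilon(1-\varepsilon)\ge\varepsilon/2$. Enumerating the moves gives the following expected increments.

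| State | $A$ | $M$ | $D$ | $A+M-D/4$ |
|---|---|---|---|---|
| $R\ge1,\ D=0$ | $-\varepsilon$ | $\varepsilon+\omega$ | $2\omega$ | $\omega/2$ |
| $R\ge1,\ D\ge1$ | $-\varepsilon$ | $\varepsilon$ | $0$ | $0$ |
| $R\le0,\ D=0$ | $\varepsilon$ | $-\varepsilon^2$ | $2\omega$ | $\omega/2$ |
| $R\le0,\ D=1$ | $\varepsilon$ | $-\omega$ | $-2\omega$ | $\varepsilon^2+\omega/2$ |
| $R\le0,\ D\ge2$ | $\varepsilon$ | $-\varepsilon$ | $-2\varepsilon$ | $\varepsilon/2$ |

If $R\ge1$, then $R$ cannot increase, and $R_+$ has drift at most $-\varepsilon$. If $R\le0$, then $R$ cannot decrease, and $R_+$ has drift at most $2\varepsilon$. Hence
$$\Phi=A+M-D/4-R_+/16$$
has drift at least $\varepsilon/16$. Its increments $\Delta\Phi$ are bounded by $3$ in modulus.

The true step can be coupled with this idealized step so that they differ with probability at most $\varepsilon/200$. For the true step, it follows that
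$$\mathrm E\,\Delta\Phi\ge\frac\varepsilon{16}-\frac{6\varepsilon}{200}\ge\frac\varepsilon{32}.$$
Some coordinate moves with probability at most $4\varepsilon$, so $\mathrm E(\Delta\Phi)^2\le36\varepsilon$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ now gives $\mathrm E\,e^{-\Delta\Phi/1200}\le1$.

Let $T$ be the hitting time of $X_0\,(1,1,1)$. Only maximal entries move down, so the smallest entry can decrease only when all three are equal. Thus all entries are at least $X_0$ up to time $T$. On $\{T<\infty\}$, (2) gives $\Phi_0-\Phi_T=j/u$. Optional stopping yields
$$P(T<\infty)\le e^{-j/(1200u)}.$$

On $\{T=\infty\}$, the first claim follows from Lemma 2, the bound $\Phi\le2I(\max_ix_i)$, and (2).

From a state with equal entries, the next state has unequal entries with probability at least $\varepsilon$. Unequal states therefore occur infinitely often, almost surely on $\{T=\infty\}$. At each of them,
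$$f(x)\ge\max_ix_i-\tfrac15(3x_1+x_2+x_3)\ge\tfrac u5\max_ix_i,$$
which proves the second claim. ∎

The growth rate in Theorem 8 does not depend on $t$. For $t\le1$ and $\varepsilon\ge tu$, it matches the upper bound (7) up to a constant. Theorem 6 matches the other term of (7).

## 6 Employment of inward-$\mathrm{SR}_\varepsilon$

By Proposition 3, the one-sided bias keeps the stepsize-independent contraction of signed-$\mathrm{SR}_\varepsilon$. We now show that it removes the instability, including that of SR.

The sign test in Definition 2 is essentially that of cautious weight decay [13], which shrinks a parameter only when the optimizer is already moving it toward zero. Here the test selects a rounding probability.

**Theorem 9.** *Under Assumption 1, let $\tau\le\frac1{10}$ and $10\tau u\le\varepsilon\le\frac12$. GD with inward-$\mathrm{SR}_\varepsilon$ satisfies*
$$\frac1k\sum_{j=0}^{k-1}\mathrm E[f(x^{(j)})-f^*]\le\frac{2\|x^{(0)}-x^*\|^2}{tk}+\frac{6\varepsilon u}t\|x^*\|^2.\tag{15}$$
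*If $\mu>0$, then, for every condition number,*
$$\mathrm E\|x^{(k)}-x^*\|^2\le(1-\tfrac12t\mu)^k\|x^{(0)}-x^*\|^2+\frac{6\varepsilon u}{t\mu}\|x^*\|^2.$$

*Proof.* Let $W_i=\mathrm E(x_i^+-x_i^*)^2-(z_i-x_i^*)^2$. We first show that
$$W_i\le-2ut\,g_iz_i+\frac{4t}{5L}g_i^2+2\varepsilon u\,(x_i^*)^2.\tag{16}$$
If $g_iz_i\le0$, the rounding is unbiased, and Lemma 1(i) gives $W_i\le t|g_i|H_i\le-2ut\,g_iz_i$.

Otherwise, by symmetry, let $g_i,z_i>0$. Under SR, $W_i$ would be at most $2ut\,g_iz_i$. If $H_i>0$, the bias transfers probability $b_i/H_i$ from $\lceil z_i\rceil$ to $\lfloor z_i\rfloor$. If $H_i=0$, then $b_i=0$. In both cases,
$$W_i\le2ut\,g_iz_i-b_i\big(\lfloor z_i\rfloor+\lceil z_i\rceil-2x_i^*\big).$$
We have $\lfloor z_i\rfloor+\lceil z_i\rceil\ge\frac32z_i$ and
$$b_i(2x_i^*-z_i)\le2\varepsilon u\,z_i(2x_i^*-z_i)_+\le2\varepsilon u\,(x_i^*)^2.$$
It therefore suffices to prove
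$$4ut\,g_iz_i-\tfrac12b_iz_i\le\frac{4t}{5L}g_i^2.\tag{17}$$

Let $h\ge uz_i$ be the gap below $x_i$. If $tg_i>h/2$, the left-hand side of (17) is at most $8t^2g_i^2$, and $\tau\le\frac1{10}$ suffices. If $tg_i\le h/2$, Lemma 1(ii) gives $b_i=\varepsilon h\ge\varepsilon uz_i$. Maximizing over $z_i$ then bounds the left-hand side by $8ut^2g_i^2/\varepsilon$, and $\varepsilon\ge10\tau u$ suffices. This proves (16).

Since $g^Te\ge0$, we have $-g^Tz\le\|g\|\|x^*\|+t\|g\|^2$. Furthermore,
$$2ut\|g\|\|x^*\|\le\tfrac t{2L}\|g\|^2+2\tau u^2\|x^*\|^2.$$
Summing (16) and expanding $\|z-x^*\|^2$ gives
$$\mathrm E\|x^+-x^*\|^2\le\|e\|^2-2t\,g^Te+\big((1+2u)\tau+\tfrac45+\tfrac12\big)\tfrac tL\|g\|^2+(2\varepsilon u+2\tau u^2)\|x^*\|^2.$$
The coefficient of $\frac tL\|g\|^2$ is at most $\frac32$. By (3),
$$\mathrm E\|x^+-x^*\|^2\le\|e\|^2-\tfrac t2\,g^Te+3\varepsilon u\|x^*\|^2.$$
Using $g^Te\ge f(x)-f^*$ and telescoping gives (15). Using $g^Te\ge\mu\|e\|^2$ and iterating gives the second bound. ∎

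The bound (15) involves neither $\chi$ nor a lower bound on the gradient, and it holds with or without stagnation.

For $\varepsilon=10\tau u$, its last term is $60Lu^2\|x^*\|^2$. No rounding scheme can improve this order. Indeed, for $f(x)=\frac L2(x-1-u)^2$, every $x\in\mathbb F$ has $f(x)\ge Lu^2/2$.

## 7 Conclusion

A rounding bias in a descent direction can make GD diverge on problems where RN is monotone and SR is stable. The critical condition number is of order $(\varepsilon+\tau)/(u(\varepsilon+\tau u))$. The fastest possible exponential growth rate on smooth convex problems is of order $u(\varepsilon+\tau u)$. The results of [1] therefore cannot be extended to an unconditional guarantee for signed-$\mathrm{SR}_\varepsilon$ or for SR. Such a guarantee does hold for the inward bias.

We have not optimized the constants. The quadratic and MLR examples hold for every precision $s\ge3$, while the example for unbiased rounding is proved only for sufficiently small $u$.
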